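\documentclass[conference]{IEEEtran}
\usepackage{amsthm,cite,amsmath,amssymb,amsfonts}
\usepackage{algorithm,algorithmic,enumerate,booktabs}

\newcommand{\real}{\mathbb{R}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ex}{\mathrm{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\N}{\mathcal{N}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Sparse Signal Recovery from Gaussian Measurements in Optimal Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to a constant factor, the time needed to recover a vector $z\in\real^n$ with $s$ nonzero coordinates from $m$ Gaussian measurements. For noise level $\sigma$ and a coordinatewise error $\eps$ above the noise floor, it is $\Theta(nK/\log(2+m/K))$, where $K=s+(\sigma/\eps)^2\ln n$. This holds when $s\ge\ln^2n$, $6s\ln n\le m\le n/\ln^2n$, and $\norm{z}/\eps$ is polynomial in $n$. In particular, $\Theta(s\log n)$ measurements with low noise are decoded in $\Theta(sn/\log\log n)$ time, which is sublinear in the size of the sensing matrix. The algorithm uses only inner products, selection and thresholding, and it knows neither $s$ nor $\sigma$. The lower bound applies to every algorithm, even without noise.
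\end{abstract}

\section{Introduction}

In compressed sensing~\cite{CRT,Don}, a signal $z\in\real^n$ with $s\ll n$ nonzero coordinates is to be recovered from $b=Az+w$, where $A\in\real^{m\times n}$ is known and $w$ is noise. We consider the standard case in which the entries of $A$ are independent $\N(0,1)$ variables and those of $w$ are independent $\N(0,\sigma^2)$ variables.

Wong and Cheng~\cite{WC} showed that such measurements can be decoded without an optimization or linear system solver. They take $\Theta(\log n)$ matrices of $k=\Omega(s\log n)$ rows each, correlate every matrix with its measurements, and threshold the coordinatewise medians. Their noise level is $\sigma_w=\sigma/\sqrt k$ in our scaling. If the nonzero coordinates are bounded and at least $15\sigma_w$ in magnitude, their main theorem~\cite[Theorem~5]{WC} recovers the support and achieves error $2\sigma_w$ in every coordinate, with probability $1-O(1/n)$ and in $O(kn\log n)$ time.

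This running time is proportional to the size of the input. The usual convex and greedy decoders take at least as long on their own inputs, because they multiply by $A^\top$.

\subsection{Our results}

We ask how fast Gaussian measurements can be decoded by any method. It turns out that, unless the requested accuracy is close to the noise floor, most of $A$ need not be read.

\emph{Algorithm.} Let $s\ge\ln n$ be an upper bound on the sparsity, unknown to the algorithm. Given a target error $\eps\ge0$, define $\eps_*=\max\{\eps,\sigma\sqrt{(\ln n)/m}\}$, assumed positive, and
\begin{gather*}
K=s+(\sigma/\eps_*)^2\ln n,\qquad L=\ln(2+m/K),\\
\Lambda=\log_2\bigl(2+(\norm{z}+\sigma)/\eps_*\bigr).
\end{gather*}
So $\Lambda$ is roughly the number of bits of precision requested. Fix $\gamma\in(0,1]$. Our algorithm needs $(2+3\gamma)s\ln n+O(s\ln(2\Lambda))$ measurements. With probability $1-O(n^{-\gamma})$, it reports no false coordinate, has error at most $\max\{\eps,O(\sigma\sqrt{(\ln n)/m})\}$ in every coordinate, and runs in time
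\[
O\bigl(nK/L+(n+sm)\Lambda\bigr).
\]
See Theorem~\ref{thm:upper}. Taking $\gamma=1$ and $\eps=0$ gives the guarantee of~\cite[Theorem~5]{WC} from $O(\log n)$ matrices of $k\ge s$ rows, instead of $\Omega(s\log n)$ rows. The coordinates need not be bounded: for this number of measurements, $\Lambda\le n^{O(1)}$ suffices. For larger $\eps$ the running time is sublinear in $mn$, and its main term decreases as more measurements are supplied. Table~\ref{tab} gives a comparison.

\emph{Lower bound.} Every algorithm must read $\Omega(nK/L)$ entries of $A$ (Theorem~\ref{thm:lower}). Even without noise, $\Omega(ns/\ln(em/s))$ entries are needed to find an eighth of the support (Theorem~\ref{thm:noiseless}). Hence our running time is optimal in the range given in the abstract (Corollary~\ref{cor}).

\begin{table}[t]
\caption{Bounds for $\sigma\le\eps$, nonzero coordinates of order $\eps$, and $\ln^2n\le s\le n^{0.99}$}
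\label{tab}
\centering
\begin{tabular}{lll}
\toprule
Method & Measurements & Time\\
\midrule
\cite[Theorem 5]{WC} & $O(s\log^2n)$ & $O(sn\log^2n)$\\
\cite[Theorem 6]{WC}, support & $O(s\log n)$ & $O(sn\log n)$\\
Chen et al.~\cite{CLTZ} & $O(s\log n)$ & $\Omega(sn\log n)$\\
Theorem~\ref{thm:upper} & $(2+4\gamma)s\ln n$ & $O(sn/\log\log n)$\\
Every algorithm & $O(s\log n)$ & $\Omega(sn/\log\log n)$\\
\bottomrule
\end{tabular}
\end{table}

The results are theoretical. Apart from the leading constant in the number of measurements, we have not optimized constants. Any preprocessing of $A$ counts toward the running time.

\subsection{Related works}

At high signal-to-noise ratio, about $2s\ln n$ measurements suffice for support recovery by the Lasso~\cite{Wai} and by orthogonal matching pursuit (OMP)~\cite{TG,FR}. We keep this leading constant. Basis pursuit needs about $2s\ln(n/s)$ noiseless measurements~\cite{DT}. Ndaoud and Tsybakov~\cite{NT} recover the support in polynomial time from $O(s\log(n/s)+(\sigma/a)^2\log n)$ measurements, where $a$ is the least nonzero magnitude. We match these two bounds only in order, and only for $s\le n^{1-\Omega(1)}$. The closest result is by Chen, Li, Tian and Zhu~\cite{CLTZ}, who attain the optimal coordinatewise error from $O(s\log n)$ measurements in time nearly linear in $mn$. They use iterative hard thresholding~\cite{BD} and a least squares step. All of these methods read the whole matrix. Much faster decoders exist for specially designed matrices~\cite{GLPS}.

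Several ingredients of our algorithm are known. Discarding candidates in stages is the idea of distilled sensing and sequential thresholding~\cite{HCN,MN}. Examining only the samples with extreme responses is known as selective genotyping~\cite{LB}. Rakotomamonjy, Ko\c{c}o and Ralaivola~\cite{RKR} accelerate the selection step of OMP by greedy, randomized and bandit approximations of the inner products; see also~\cite{Tiw}. Our outer loop resembles stagewise OMP~\cite{StOMP} and thresholding at decreasing levels~\cite{Nda}. The comparison with a run confined to the support follows~\cite{TG,FR}, and the final correction on fresh rows follows~\cite{NT}. What is new is a combination of these steps whose total cost is optimal, whatever the profile of the signal.

The number of entries read is also studied in regression with limited attribute observation~\cite{CSS,HK,MS}. There each row has its own budget. For example, the bound in~\cite{MS}, which covers more general designs, amounts to $\widetilde O(ns^2)$ entries without noise. The noise term in our lower bound uses a standard change of measure, as in sequential testing~\cite{MN}. We know of no earlier tight bound for noiseless measurements.

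\subsection{Notations}

The signal $z\neq0$ is fixed before $A$ and $w$ are drawn independently, and $S=\supp(z)$. We write $a_i$ for column $i$ of $A$, $a_{pi}$ for its entry in row $p$, and $\norm{\cdot}$ for the Euclidean or operator norm. For a set $P$ of rows, $y_P$ is the restriction of $y$ to $P$, and $\langle a_i,y\rangle_P=\sum_{p\in P}a_{pi}y_p$. Reading an entry and performing an operation on reals take unit time. We assume that $n$ is sufficiently large.

Let $\psi(t)=t\ln(em/t)$ for $t\in[0,m]$, with $\psi(0)=0$. This function is increasing and concave, and $\psi(t)\le2\sqrt{mt}$.

Let $\eta=\gamma/100$. We choose large constants $C_0$, $C_1$ and $C$, in this order, depending only on $\gamma$. Constants hidden in the proofs may depend on $\gamma$ and $C_0$, but not on $C_1$ or $C$.

We use two standard facts~\cite[Theorem~4.6.1, Lemma~2.7.7 and Corollary~2.8.3]{Ver}, in which $c'>0$ is absolute.
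\begin{enumerate}[(F1)]
\item If $B$ is an $N\times d$ standard Gaussian matrix and $c'\eta^2N\ge d$, then $\norm{B^\top B/N-I}\le\eta$ with probability at least $1-2e^{-c'\eta^2N}$.
\item Let $g,g'$ be jointly Gaussian and standard. For $t\in(0,1]$, the average of $N$ independent copies of $gg'$ is within $t$ of its mean with probability at least $1-2e^{-c't^2N}$.
\end{enumerate}

\section{Algorithms and Analysis}

We prove the theorems in the main text and the lemmas in the appendix.

Split the rows into a \emph{reservoir} of $\lfloor\eta m\rfloor$ rows, a set $D$ of $\lfloor\eta m\rfloor$ rows, and the set $F$ of all remaining rows. Reservoir rows are used once each. The algorithm aborts if they run out.

Given an estimate $x$, Algorithm~\ref{alg:sieve} looks for the coordinates of $z-x$ that account for at least a $1/h$ fraction of the residual variance. It takes about $hM$ fresh rows, but it reads a typical column only in the rows with the largest residuals. Let $\omega_j=2^j/(j+1)$.

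\begin{algorithm}
\caption{$\mathrm{Sieve}(x,h,M)$, for $h,M\ge1$}
\label{alg:sieve}
\begin{algorithmic}[1]
\STATE $J\gets\min\{j\ge0:\omega_j\ge M\}$; \ $q\gets C_0h/(J+1)$
\STATE $P_J\gets$ the next $\lceil2^Jq\rceil$ rows of the reservoir
\STATE compute $y=b-Ax$ on $P_J$
\FOR{$j=J-1$ down to $0$}
\STATE $P_j\gets$ the $\lceil2^jq\rceil$ rows of $P_{j+1}$ with largest $|y_p|$
\ENDFOR
\STATE $Y\gets[n]$
\FOR{$j=0$ to $J$}
\STATE $Y\gets\{i\in Y:|\langle a_i,y\rangle_{P_j}|\ge2\sqrt{\omega_j}\,\norm{y_{P_j}}\}$
\ENDFOR
\STATE \textbf{return} $Y$
\end{algorithmic}
\end{algorithm}

The sieve may miss some large coordinates. Part~(ii) of the next lemma bounds their total weight.

\begin{lemma}
\label{lem:sieve}
Fix $x$, $h$ and $M$. Let $u=z-x$, and suppose that $\tau^2=\norm{u}^2+\sigma^2>0$. The sieve takes at most $3C_0hM$ rows, and the following hold.
\begin{enumerate}[{\em (i)}]
\item Given $y$, a standard Gaussian column independent of $y$ costs $O(1+h/\ln(eM))$ expected time, and it is returned with probability at most $e^{-2M}$.
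\item If $W\subseteq[n]$ is a fixed set with $hu_i^2\ge\tau^2$ for all $i\in W$, then
\[
\ex\exp\Bigl(\frac{h}{\tau^2}\sum_{i\in W\setminus Y}u_i^2\Bigr)\le e^{\eta|W|}.
\]
\end{enumerate}
\end{lemma}

Algorithm~\ref{alg:main} applies the sieve at geometrically decreasing scales $\lambda_t$. A survivor joins the working set $U$ if it passes a test on $F$ with threshold $\theta_t$, where $\theta_t^2=2\ln\bigl(n^{1+\gamma}(t+1)^2\bigr)$.

\begin{algorithm}
\caption{Recovery with target error $\eps\ge0$}
\label{alg:main}
\begin{algorithmic}[1]
\STATE $x\gets0$; \ $U\gets\emptyset$; \ $\bar h\gets0$
\FOR{$t=0,1,2,\ldots$}
\STATE $\lambda_t^2\gets(1-\eta)^t\norm{b_F}^2/(|F|\ln n)$; \ $\hat\eps\gets\lambda_t\sqrt{2\ln n}$
\STATE compute $y=b-Ax$ on $F$
\STATE $h_t\gets2\norm{y_F}^2/(|F|\lambda_t^2)$; \ $Y\gets\emptyset$
\IF{$h_t\ge1$}
\STATE $\bar h\gets\bar h+h_t$; \ $M\gets\max\{1,\sqrt{m/\bar h},\ln(m/h_t)\}$
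\STATE $Y\gets\mathrm{Sieve}(x,h_t,M)$
\ENDIF
\STATE leave the loop if $\hat\eps\le\eps$ or $h_t\ge m/C_1$
\STATE $U\gets U\cup\{i\in Y:|\langle a_i,y\rangle_F|>\theta_t\norm{y_F}\}$
\STATE $x_i\gets x_i+\langle a_i,y\rangle_F/|F|$ for all $i\in U$
\ENDFOR
\STATE compute $y=b-Ax$ on $D$; \ $\hat z\gets0$
\FOR{$i\in U\cup Y$}
\STATE $v_i\gets x_i+\langle a_i,y\rangle_D/|D|$
\STATE if $|v_i|>\hat\eps/2$, then $\hat z_i\gets v_i$
\ENDFOR
\STATE \textbf{return} $\hat z$
\end{algorithmic}
\end{algorithm}

The \emph{ideal run} is the first loop of Algorithm~\ref{alg:main} with two changes: columns outside $S$ are ignored, and the reservoir is extended by an unlimited supply of independent rows. It depends only on the noise and the columns in $S$. The next lemma says that each nonzero coordinate contributes $O(1)$ to $\sum_th_t$ on average, however many rounds there are.

\begin{lemma}
\label{lem:ideal}
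Suppose that $s\ge\max\{|S|,\ln n\}$ and
\begin{equation}
\label{eq:m}
m\ge(2+3\gamma)s\ln n+Cs\ln(2\Lambda).
\end{equation}
With probability $1-O(1/n)$, the ideal run ends in a round $T=O(\Lambda)$, and the following hold with $K'=s+\sigma^2/\lambda_T^2$.
\begin{enumerate}[{\em (i)}]
\item $\sum_{t\le T}h_t=O(K')$ and $K'=O(\min\{K,m/C_1\})$.
\item The run takes $O(\sqrt{mK'}+s\ln(2\Lambda))$ reservoir rows.
\item At the end, $\norm{z-x}^2+\sigma^2\le h_T\lambda_T^2$, and $U\cup Y$ contains every $i$ with $|z_i|>\hat\eps$.
\end{enumerate}
\end{lemma}

\begin{theorem}
\label{thm:upper}
For each $\gamma\in(0,1]$ there is a constant $C$ with the following property. Suppose that $z$ has at most $s$ nonzero coordinates, $s\ge\ln n$, and \eqref{eq:m} holds. With probability $1-O(n^{-\gamma})$, Algorithm~\ref{alg:main} runs in $O(nK/L+(n+sm)\Lambda)$ time and returns $\hat z$ such that $\supp(\hat z)\subseteq\supp(z)$ and
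\[
\norm{\hat z-z}_\infty\le\max\bigl\{\eps,\;C\sigma\sqrt{(\ln n)/m}\bigr\}.
\]
In particular, the support is recovered exactly if every nonzero $|z_i|$ exceeds this bound.
\end{theorem}

\begin{proof}
Assume the conclusions of Lemma~\ref{lem:ideal}. The ideal run takes $O(m/\sqrt{C_1}+m/C)$ rows, so the actual reservoir suffices. Also, $\bar h\le m$ and $\bar h=O(K)$ throughout.

\emph{The two runs agree.} Given the ideal run, the columns outside $S$ are independent standard Gaussian vectors. For such a column, $\langle a_i,y\rangle_F/\norm{y_F}$ is $\N(0,1)$ in each round. The probability that any of them ever passes the test on $F$ is at most $\sum_tne^{-\theta_t^2/2}\le2n^{-\gamma}$. If none does, induction on $t$ shows that the actual and ideal runs have the same $x$, $U$, $h_t$ and $Y\cap S$.

\emph{Accuracy.} Define $v_i$ for every $i\in[n]$ using the final $x$ of the ideal run, which is independent of the rows in $D$. For $p\in D$, we have $\ex[a_{pi}y_p]=z_i-x_i$, and $y_p$ has variance at most $h_T\lambda_T^2$. By (F2) and a union bound, with probability $1-O(1/n)$,
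\[
\max_i|v_i-z_i|=O\Bigl(\lambda_T\sqrt{\frac{h_T\ln n}{m}}\Bigr)=O\Bigl(\frac{\hat\eps}{\sqrt{C_1}}\Bigr)\le\frac{\hat\eps}{2}.
\]
Thus $\hat z_i=0$ for $i\notin S$, and $|\hat z_i-z_i|\le\hat\eps$ for $i\in U\cup Y$. All other coordinates have $|z_i|\le\hat\eps$ by Lemma~\ref{lem:ideal}(iii). If $\hat\eps>\eps$, the loop ended because $m/C_1\le h_T=O(s+\sigma^2/\lambda_T^2)$. Since $s=O(m/C)$, this forces $\lambda_T^2=O(C_1\sigma^2/m)$, and so $\hat\eps\le C\sigma\sqrt{(\ln n)/m}$.

\emph{Time.} The residuals, the sets $P_j$ (found by linear-time selection) and the columns in $S$ cost $O(sm)$ per round. For $i\notin S$, let $\xi_i$ be the time spent on column $i$ when it is put through the sieves of the ideal run, with $O(m)$ charged whenever it survives. Given the ideal run, the $\xi_i$ are independent and at most some $B=O(m\Lambda)$.

In each call, $\ln(eM)\ge\frac12\ln(em/\bar h)=\Omega(L)$ and
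\[
me^{-2M}\le h_t^2/m\le h_t/\ln(em/\bar h)=O(h_t/L).
\]
Lemma~\ref{lem:sieve}(i) now gives
\[
\ex\xi_i=O\Bigl(\sum_{t\le T}(1+h_t/L)\Bigr)=O(\Lambda+K/L).
\]
Since $\ex e^{\xi_i/B}\le e^{2\ex\xi_i/B}$, Markov's inequality yields $\sum_i\xi_i\le2\sum_i\ex\xi_i+B\ln n$ with probability at least $1-1/n$. The time bound follows because $\ln n\le s$.
\end{proof}

\section{Lower Bounds}

In this section an algorithm receives $b$ and all parameters for free. It pays only for \emph{probes}, each of which reveals one new, adaptively chosen entry of $A$. The first lemma limits the gain from choosing rows well.

\begin{lemma}
\label{lem:select}
Let $\xi_1,\ldots,\xi_m\ge0$ satisfy $\Pr[\xi_p\ge r]\le2e^{-r/8}$ for all $r\ge0$. Let $I\subseteq[m]$ be a random set with $\ex|I|\le t\le m$. Then $\ex\sum_{p\in I}\xi_p\le16\psi(t)$. No independence is required.
\end{lemma}

\subsection{Noiseless measurements}

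Let $\sigma=0$, $m\ge s$ and $32\le s\le\delta n$, where $\delta\le1/200$ will be a small absolute constant. Hidden constants in this subsection are absolute and do not depend on $\delta$.

Let $\nu_0$ be the law of a vector with a uniformly random support of size $s$, whose values are uniform on the sphere of radius $\sqrt s$. Let $\nu$ be $\nu_0$ conditioned on all nonzero values lying in $[1/2,2]$. A standard Gaussian vector lies in $[1,2]^s$ with probability at least $8^{-s}$, and then its rescaling to the sphere lies in $[1/2,2]^s$. Therefore $\nu\le8^s\nu_0$. We draw $z$ from $\nu$.

The undiscovered part of the signal should act as noise. There are two obstacles to proving this: the algorithm can read whole rows, and it can subtract the columns that it has found. We keep track of both. Set
\[
q=\Bigl\lfloor\frac{s}{16\ln(em/s)}\Bigr\rfloor,\qquad s_0=\lfloor s/8\rfloor.
\]
Then $8q\le s/2$ and $\psi(8q)\le\psi(s/\ln(em/s))\le2s$.

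Fix a deterministic algorithm that makes at most $\delta n(q+1)$ probes and outputs at most $s$ indices. The first $q$ probes in a column are \emph{early}, and the others are \emph{late}. A column is \emph{opened} just before its first late probe. When the algorithm ends, its remaining output columns are opened one by one. At most $2\delta n$ columns are opened in all.

Opening a column in $S$ is a \emph{hit}. We stop the process at the $s_0$-th hit, and let $\mathcal E$ be the event that this hit occurs. The sum of $z_j^2$ over opened columns is always at most $4s_0\le s/2$.

At any moment, define for each row $p$
\[
r_p=b_p-\sum_ja_{pj}z_j,\qquad v_p=s-\sum_jz_j^2,
\]
where $j$ ranges over the entries probed in that row. Define $r'_p$ and $v'_p$ in the same way using only late probes, and let $e_p=v'_p-v_p$. Given $z$, we have $b\sim\N(0,sI)$. Given also $b$ and the past answers, the rows are independent, and the unread part of row $p$ is a Gaussian vector conditioned on one linear equation. So the answer to a probe $(p,j)$ has law
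\begin{equation}
\label{eq:true}
\N\bigl(z_jr_p/v_p,\;1-z_j^2/v_p\bigr),
\end{equation}
read as $\N(0,1)$ if $z_j=0$. Let $\mathbb P$ be the joint law of $z$, $b$ and the answers.

For $H\subseteq[m]$, define a reference law $\mathbb P_H$ by changing only the answers in rows outside $H$. There, an early probe has law $\N(0,1)$, and a late probe has law
\begin{equation}
\label{eq:ref}
\N\bigl(z_jr'_p/v'_p,\;1-z_j^2/v'_p\bigr).
\end{equation}
Let $\mathcal E_H=\mathcal E\cap\{\norm{b_H}^2\le512s^2\}$. The next two lemmas compare $\mathbb P$ with the reference laws and show that hits are rare under the latter.

\begin{lemma}
\label{lem:change}
$\mathbb P(\mathcal E)\le\frac14+e^{O(s)}\max_{|H|\le8q}\mathbb P_H(\mathcal E_H)$.
\end{lemma}

\begin{lemma}
\label{lem:ref}
If $|H|\le s/2$, then $\mathbb P_H(\mathcal E_H)\le e^{O(s)}(200\delta)^{s/32}$.
\end{lemma}

\begin{theorem}
\label{thm:noiseless}
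There is an absolute constant $c\in(0,1/16)$ with the following property. Let $32\le s\le cn$, $m\ge s$, $\sigma\ge0$ and $z\sim\nu$. Suppose that an algorithm makes at most $cns/\ln(em/s)$ probes and outputs at most $s$ indices. With probability at least $1/2$, fewer than $s/8$ of these indices belong to $\supp(z)$.
\end{theorem}

\begin{proof}
An algorithm can add noise itself, and its random bits can be fixed by averaging. So we may assume that $\sigma=0$ and that it is deterministic. By Lemmas~\ref{lem:change} and~\ref{lem:ref}, $\mathbb P(\mathcal E)\le1/2$ for a small enough absolute $\delta$. Take $c=\delta/16$, so that the number of probes is at most $\delta n(q+1)$. An output with at least $s/8$ indices in $S$ implies $\mathcal E$.
\end{proof}

\subsection{Noisy measurements and optimality}

\begin{theorem}
\label{thm:lower}
Fix $\gamma\in(0,1]$. Let $\ln n\le s\le cn$, $\sigma\ge0$, $\eps>0$ and $m\ge s+(\sigma/\eps)^2\ln n$, so that $\eps_*=\eps$. Suppose that for every $z$ with $s$ nonzero coordinates, all in $[3\eps,12\eps]$, an algorithm outputs $\supp(z)$ within $Q$ probes with probability at least $1-n^{-\gamma}$. Then $Q=\Omega(nK/L)$.
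\end{theorem}

\begin{proof}
Truncate the algorithm so that on every input it makes at most $Q$ probes and outputs a set $\hat S$ of size at most $s$. If $s\ge K/2$, apply Theorem~\ref{thm:noiseless} to signals scaled by $6\eps$.

Otherwise, $(\sigma/\eps)^2\ln n\ge K/2$. Let $a=3\eps$ and fix a set $S_0$ of $s-1$ indices. For $i\notin S_0$, let $\mathbb Q_i$ be the model in which $z$ equals $a$ on $S_0\cup\{i\}$ and zero elsewhere. Let $\mathbb Q_0$ be the model in which $z$ equals $a$ on $S_0$ only and the noise variance is $\sigma^2+a^2$. Reveal the columns in $S_0$ for free. In all these models,
\[
g=\Bigl(b-a\sum_{j\in S_0}a_j\Bigr)\Big/\sqrt{\sigma^2+a^2}
\]
is standard Gaussian and independent of the revealed columns.

Let $I_i$ be the set of rows probed in column $i$. Under $\mathbb Q_0$, the averages over $i\notin S_0$ of $\Pr[i\in\hat S]$ and $\ex|I_i|$ are at most $1/8$ and $2Q/n$, respectively. By Markov's inequality, some $i$ satisfies both $\mathbb Q_0[i\in\hat S]\le1/2$ and $\ex|I_i|\le t:=\min\{m,4Q/n\}$. Since $\mathbb Q_i[i\notin\hat S]\le n^{-\gamma}$, the Kullback--Leibler divergence between the laws of the transcript satisfies
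\[
\mathrm{KL}(\mathbb Q_0\|\mathbb Q_i)\ge(\gamma/2)\ln n-\ln2.
\]

Given $g$, the two models differ only in column $i$. Its entries are independent, with laws $\N(0,1)$ and $\N(\sqrt{1-v}\,g_p,v)$, respectively, where $v=\sigma^2/(\sigma^2+a^2)$. The divergence between these two laws is at most $a^2(1+g_p^2)/(2\sigma^2)$. By the chain rule and Lemma~\ref{lem:select},
\[
\mathrm{KL}(\mathbb Q_0\|\mathbb Q_i)\le17a^2\psi(t)/(2\sigma^2).
\]
Hence $\psi(t)=\Omega(K)$. For $\alpha\in(0,1]$, we have $\psi(\alpha K/\ln(em/K))\le\alpha K(2+\ln(1/\alpha))$. It follows that $t=\Omega(K/\ln(em/K))=\Omega(K/L)$.
\end{proof}

\begin{corollary}
\label{cor}
Let $s\ge\ln^2n$ and $6s\ln n\le m\le n/\ln^2n$. Let $\eps>0$ satisfy $\eps\ge C\sigma\sqrt{(\ln n)/m}$, where $C$ is the constant for $\gamma=1$. Fix $d\ge1$, and consider all signals with at most $s$ nonzero coordinates and $\norm{z}\le n^d\eps$. The least time within which an algorithm achieves $\norm{\hat z-z}_\infty\le\eps$ with probability $1-O(1/n)$ for each such signal is
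\[
\Theta\Bigl(\frac{nK}{\log(2+m/K)}\Bigr),\qquad K=s+\frac{\sigma^2}{\eps^2}\ln n.
\]
\end{corollary}

\begin{proof}
Here $\Lambda=O(\log n)$ and $L=O(\log n)$. So \eqref{eq:m} holds with $\gamma=1$, and $(n+sm)\Lambda=O(ns/\log n)=O(nK/L)$. Theorem~\ref{thm:upper} gives the upper bound. The signals in Theorem~\ref{thm:lower} belong to the class, and for them $\supp(z)=\{i:|\hat z_i|>\eps\}$. Since $K\le m$, that theorem with $\gamma=1/2$ gives the lower bound.
\end{proof}

\onecolumn
\appendix

\subsection{Proof of Lemma~\ref{lem:sieve}}

\begin{proof}
Since $\omega_0=1$ and $\omega_{j+1}\le2\omega_j$, we have $M\le\omega_J\le2M$. So the number of rows is $\lceil C_0h\omega_J\rceil\le3C_0hM$. Also, $2^J\ge M$, which gives $J+1\ge\ln(eM)$.

\emph{Part (i).} The statistic $\langle a_i,y\rangle_{P_j}/\norm{y_{P_j}}$ is $\N(0,1)$, so it passes test $j$ with probability at most $e^{-2\omega_j}$. Taking $j=J$ bounds the survival probability. The expected time is of order
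\[
\lceil q\rceil+\sum_{j\ge1}\lceil2^jq\rceil e^{-2\omega_{j-1}}=O(1+q)=O(1+h/\ln(eM)).
\]

\emph{Part (ii).} The variables $y_p/\tau$ are independent and standard Gaussian. We first bound $E_j=\norm{y_{P_j}}^2/\tau^2$ from below. Choose $r$ such that $\Pr[|y_p|\ge r\tau]=2^{-1-(J-j)/2}$. The Gaussian tail gives $r^2\ge c_1(J-j+1)$ for an absolute $c_1>0$. The number of rows of $P_J$ with $|y_p|\ge r\tau$ is binomial with mean at least $2^{(J+j)/2}q/2\ge2^jq/2$. By the Chernoff bound, $P_j$ contains at least $2^jq/4$ such rows, except with probability at most
\[
\exp\bigl(-2^{(J+j)/2}q/16\bigr)\le\exp\bigl(-2^{j/2}C_0h/32\bigr).
\]
Here we used $2^{J/2}\ge(J+1)/2$. Let $\Gamma=c_1C_0/4$, and take $C_0$ large enough that $\Gamma\ge64/\eta$. Since $(J-j+1)(j+1)\ge J+1$, it holds with probability at least $1-2e^{-C_0h/32}$ that
\begin{equation}
\label{eq:energy}
E_j\ge c_12^jq(J-j+1)/4\ge\Gamma h\omega_j\qquad\text{for all }j\le J.
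\end{equation}

Condition on a vector $y$ satisfying \eqref{eq:energy}, and let $\rho=u/\tau$. The rows are then independent, and row $p$ has law $\N(\rho y_p/\tau,I-\rho\rho^\top)$. Hence
\[
\langle a_i,y\rangle_{P_j}/\norm{y_{P_j}}=\rho_i\sqrt{E_j}+g_{ji},\qquad\text{where }(g_{ji})_{i\in[n]}\sim\N(0,I-\rho\rho^\top).
\]
For $i\in W$, we have $|\rho_i|\sqrt{E_j}\ge4\sqrt{\omega_j}$. If $i$ fails test $j$, it follows that $g_{ji}^2\ge\rho_i^2E_j/4\ge\Gamma\omega_jh\rho_i^2/4$. Therefore
\[
X:=h\sum_{i\in W\setminus Y}\rho_i^2\le\sum_{j=0}^J\frac1{4\omega_j}\cdot\frac{16}{\Gamma}\sum_{i\in W}g_{ji}^2.
\]
The weights $1/(4\omega_j)$ sum to at most one, and each covariance matrix is at most $I$. By Jensen's inequality and the chi-squared moment generating function,
\[
\ex[e^X\mid y]\le(1-32/\Gamma)^{-|W|/2}\le e^{32|W|/\Gamma}\le e^{\eta|W|/2}.
\]
We always have $X\le h$. So the failure of \eqref{eq:energy} contributes at most $2e^{h-C_0h/32}\le\eta/2$ to $\ex e^X$ when $C_0$ is large. If $W\ne\emptyset$, then $e^{\eta|W|/2}+\eta/2\le e^{\eta|W|}$. The case $W=\emptyset$ is trivial.
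\end{proof}

\subsection{Proof of Lemma~\ref{lem:ideal}}

\begin{proof}
Write $w=\sigma g$ with $g$ standard Gaussian. Let $B$ consist of $g$ and the columns in $S$, restricted to the rows in $F$. By (F1), $\norm{B^\top B/|F|-I}\le\eta$ with probability $1-O(1/n)$. We condition on such a $B$.

At the start of round $t$, let $u=z-x$, $\tau_t^2=\norm{u}^2+\sigma^2$ and $f_t=\tau_t^2/\lambda_t^2$, and let $U_t$ be the working set. Let $Y_t$ be the set $Y$ of this round, and let $d_i=\langle a_i,y\rangle_F/|F|$ for $i\in S$. The vector $y_F$ is $B$ times a vector of norm $\tau_t$. Therefore, in every round,
\begin{equation}
\label{eq:rip}
\bigl|\norm{y_F}^2/|F|-\tau_t^2\bigr|\le\eta\tau_t^2,\qquad\norm{d-u_S}\le\eta\tau_t,\qquad f_t\le h_t\le3f_t.
\end{equation}

\emph{The last round.} Let $T_*$ be the least $t$ with $2\lambda_t^2\ln n\le\eps_*^2$. Then $T_*=O(\Lambda)$. The loop ends by round $T_*$: in that round, either $\eps_*=\eps$ and the first stopping rule applies, or $h_t\ge\sigma^2/\lambda_t^2\ge2m$ and the second applies. So $T\le T_*$.

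If $T=0$, then $\sigma^2/\lambda_T^2\le h_0=2\ln n\le2s$. If $T>0$, then $T-1<T_*$ and $h_{T-1}<m/C_1$, so $\sigma^2/\lambda_{T-1}^2\le\min\{2K,m/C_1\}$. As $s\le m/C_1$, both cases give $K'=O(\min\{K,m/C_1\})$. Moreover, \eqref{eq:m} implies that for $t\le T$,
\begin{equation}
\label{eq:theta}
s\theta_t^2=(2+2\gamma)s\ln n+4s\ln(t+1)\le(1-\gamma/5)m=(1-20\eta)m.
\end{equation}

\emph{One round.} For $t<T$, define
\[
W_t=\{i\in S\setminus U_t:|z_i|\ge\lambda_t\},\qquad
X_t=\sum_{i\in W_t\setminus Y_t}\frac{z_i^2}{\lambda_t^2},\qquad
V_t=\sum_{i:\,|z_i|<\lambda_t}\frac{z_i^2}{\lambda_t^2}.
\]
Outside $U_t$ we have $u_i=z_i$, so $|W_t|\le f_t$. In particular, $W_t$ is empty when the sieve is skipped. After the update, the error at $i\in U_{t+1}$ is $u_i-d_i$. Thus
\begin{equation}
\label{eq:step}
\tau_{t+1}^2\le\eta^2\tau_t^2+\norm{z_{S\setminus U_{t+1}}}^2+\sigma^2.
\end{equation}
An index $i\in Y_t\setminus U_{t+1}$ failed the test on $F$, so $d_i^2\le(1+\eta)\theta_t^2\tau_t^2/|F|$. By \eqref{eq:rip}, \eqref{eq:theta} and $|F|\ge(1-2\eta)m$,
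\[
\norm{z_{Y_t\setminus U_{t+1}}}\le\Bigl(\sqrt{\tfrac{(1+\eta)(1-20\eta)}{1-2\eta}}+\eta\Bigr)\tau_t\le(1-7\eta)\tau_t.
\]
Every other index of $S\setminus U_{t+1}$ is counted in $X_t$ or $V_t$. Substituting into \eqref{eq:step} gives
\begin{equation}
\label{eq:rec}
\tau_{t+1}^2\le(1-6\eta)\tau_t^2+\lambda_t^2(X_t+V_t)+\sigma^2.
\end{equation}

\emph{Part (i).} Each coordinate contributes a geometric series with sum at most $1/\eta$ to $\sum_tV_t$. So $\sum_tV_t\le s/\eta$. The sieve uses fresh rows, and $h_t/\tau_t^2\ge1/\lambda_t^2$. Hence Lemma~\ref{lem:sieve}(ii) gives $\ex[e^{X_t}\mid\text{earlier rounds}]\le e^{\eta|W_t|}$. The process $\exp\bigl(\sum_{t<l}(X_t-\eta|W_t|)\bigr)$, stopped at $l=T$, is therefore a nonnegative supermartingale. By its maximal inequality, with probability at least $1-1/n$,
\[
\sum_{t<l}X_t\le\eta\sum_{t<l}f_t+\ln n\qquad\text{for all }l\le T.
\]

Let $t'$ be the first round with $\eta\tau_t^2\le\sigma^2$, or $T$ if there is none. For $t<t'$, we absorb $\sigma^2$ into the first term of \eqref{eq:rec} and divide by $\lambda_{t+1}^2=(1-\eta)\lambda_t^2$. This gives $f_{t+1}\le(1-4\eta)f_t+2X_t+2V_t$. So $\Sigma=\sum_{t\le t'}f_t$ satisfies
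\[
\Sigma\le f_0+(1-4\eta)\Sigma+2(\eta\Sigma+\ln n)+2s/\eta.
\]
As $f_0\le2\ln n\le2s$, we obtain $\Sigma=O(s)$.

For $t'\le t<T$, the last two terms of \eqref{eq:step} add up to at most $\tau_{t'}^2\le\sigma^2/\eta$, because the working set only grows. By induction, $\tau_t^2\le2\sigma^2/\eta$ for $t'<t\le T$. We have shown that
\begin{equation}
\label{eq:effort}
\Sigma':=\sum_{t\le t'}h_t=O(s),\qquad h_t=O\bigl((1-\eta)^{T-t}K'\bigr)\quad\text{for }t'<t\le T.
\end{equation}
This proves (i). It also shows that $\sum_th_t\le m$ when $C_1$ is large.

\emph{Part (ii).} By Lemma~\ref{lem:sieve}, a call in round $t$ takes $O\bigl(h_t\sqrt{m/\bar h}+\psi(h_t)\bigr)$ rows. The first terms sum to $O(\sqrt{mK'})$, because $h_t/\sqrt{\bar h}\le2\bigl(\sqrt{\bar h}-\sqrt{\bar h-h_t}\bigr)$. For the second terms, concavity and \eqref{eq:effort} give
\[
\sum_{t\le t'}\psi(h_t)\le\psi(\Sigma')+\Sigma'\ln(t'+1)=O\bigl(\sqrt{ms}+s\ln(2\Lambda)\bigr),\qquad
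\sum_{t>t'}\psi(h_t)\le\sum_{t>t'}2\sqrt{mh_t}=O(\sqrt{mK'}).
\]

\emph{Part (iii).} The first claim is $f_T\le h_T$. Whether a round is the last one is determined before its sieve draws any rows, so we may condition on everything before the sieve in round $T$. If $i\notin U_T$ and $|z_i|>\hat\eps$, then $h_Tu_i^2/\tau_T^2>2\ln n$, and the sieve is called. By Lemma~\ref{lem:sieve}(ii) with $W=\{i\}$, it misses $i$ with probability at most $e^\eta n^{-2}$. A union bound finishes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:select}}

\begin{proof}
The case $t=0$ is trivial. For $r\ge0$, we have $\sum_{p\in I}\xi_p\le r|I|+\sum_{p=1}^m\max\{\xi_p-r,0\}$. The right side has expectation at most $rt+16me^{-r/8}$. Take $r=8\ln(m/t)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:change}}

\begin{proof}
Call a probe in row $p$ \emph{regular} if $e_p\le s/8$ just before it. We always have $v'_p\ge s/2$. So $v_p\ge3s/8$ before a regular probe, and $v_p\ge3s/8-4\ge s/4$ after it.

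Let $\bar e_p$ be the final value of the nondecreasing quantity $e_p$, and let $H^*=\{p:\bar e_p>s/8\}$. All probes in rows outside $H^*$ are regular. Each column receives at most $q$ early probes, so
\begin{equation}
\label{eq:mass}
\sum_p\bar e_p\le qs,\qquad\text{and hence}\qquad|H^*|\le8q.
\end{equation}

For a regular probe, take the logarithm of the ratio of the density \eqref{eq:true} to the reference density, evaluated at the answer. The reference is $\N(0,1)$ for an early probe and \eqref{eq:ref} for a late one. Let $\ell_p$ be the sum of these logarithms over the regular probes in row $p$, and let $\ell=\sum_p\ell_p$. We first show that $\ex\ell=O(s)$ under $\mathbb P$.

Condition on $z$. Then $\ex\ell$ is the expected sum of the conditional divergences of the regular probes. Probes outside $S$ contribute zero. For the others we use
\begin{equation}
\label{eq:kl}
\mathrm{KL}\bigl(\N(\alpha,1-\beta)\,\|\,\N(\alpha',1-\beta')\bigr)=O\bigl((\alpha-\alpha')^2+(\beta-\beta')^2\bigr)\qquad\text{for }\beta,\beta'\in[0,1/2].
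\end{equation}

\emph{Early probes.} Let $\mu_p=r_p/v_p$, frozen once $e_p$ exceeds $s/8$. Its initial value $b_p/s$ has law $\N(0,1/s)$. By \eqref{eq:true}, a regular probe $(p,j)$ changes $\mu_p$ by a conditionally centered Gaussian variable $\Delta\mu_p$ of variance
\[
\frac{z_j^2}{v_p(v_p-z_j^2)}=\frac1{v_p-z_j^2}-\frac1{v_p}.
\]
These variances, together with the initial one, telescope to at most $4/s$. The maximal inequality for the exponential martingale shows that $\xi_p=s\max\mu_p^2$, with the maximum taken over time, satisfies $\Pr[\xi_p\ge r]\le2e^{-r/8}$.

By \eqref{eq:kl}, an early regular probe in row $p$ contributes $O(\xi_p/s+1/s^2)$. Apply Lemma~\ref{lem:select} to the at most $q$ early probes of each of the $s$ columns in $S$. Their total expected contribution is $O(\psi(q)+q/s)=O(s)$.

\emph{Late probes.} Let $D_p=r'_p-v'_p\mu_p=(r'_p-r_p)-e_p\mu_p$, frozen together with $\mu_p$. It starts at zero. An early probe leaves $r'_p$ and $v'_p$ unchanged, so it changes $D_p$ by $-v'_p\Delta\mu_p$. This change has conditional variance at most $16z_j^2$. A late probe leaves $r'_p-r_p$ and $e_p$ unchanged, so it changes $D_p$ by $-e_p\Delta\mu_p$. Thus $D_p$ is a martingale whose conditional variances sum to at most $16\bar e_p+4\bar e_p^2/s\le20\bar e_p$. By Doob's inequality, $\ex\max D_p^2\le80\,\ex\bar e_p$.

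For a late regular probe, the means in \eqref{eq:true} and \eqref{eq:ref} differ by $z_jD_p/v'_p$, and the variances differ by $z_j^2e_p/(v_pv'_p)$. By \eqref{eq:kl}, the probe contributes $O(D_p^2/s^2+e_p^2/s^4)$. A row has at most $s$ probes in $S$. By \eqref{eq:mass}, the total expected contribution of late probes is therefore $O(\sum_p\ex\bar e_p/s)=O(q)$. This proves that $\ex\ell=O(s)$.

\emph{Changing the measure.} For each fixed $H$, the variable $\exp(-\sum_{p\in H}\ell_p)$ is a product of conditional likelihood ratios, so its expectation under $\mathbb P$ is at most one. There are at most $e^{\psi(8q)}\le e^{2s}$ sets $H$ with $|H|\le8q$. We obtain three estimates from Markov's inequality.
\begin{enumerate}[(a)]
\item Taking $H=[m]$ shows that the negative part of $\ell$ has expectation at most one. So $\ell\le C_2s$ except with probability $1/16$, for an absolute constant $C_2$.
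\item Except with probability $e^{-s}$, we have $-\sum_{p\in H}\ell_p\le3s$ for every $H$ with $|H|\le8q$.
\item Lemma~\ref{lem:select} gives $\ex\norm{b_{H^*}}^2\le16s\,\psi(8q)\le32s^2$. So $\norm{b_{H^*}}^2\le512s^2$ except with probability $1/16$.
\end{enumerate}
All three hold with probability at least $3/4$. On the event $H^*=H$, the law $\mathbb P$ has density $\exp(\sum_{p\notin H}\ell_p)$ with respect to $\mathbb P_H$. Indeed, the rows in $H$ have the same conditional laws under both, and all other probes are regular. By (a) and (b), this density is at most $e^{(C_2+3)s}$. Hence
\[
\mathbb P(\mathcal E)\le\frac14+e^{(C_2+3)s}\sum_{|H|\le8q}\mathbb P_H(\mathcal E_H),
\]
and the sum has at most $e^{2s}$ terms.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:ref}}

\begin{proof}
Let $h=|H|$, and let $G$ be an $h\times n$ standard Gaussian matrix independent of $z$. Consider an agent that is given $G$ and $Gz$ and learns $z_j$ when it opens column $j$. This agent can simulate the process under $\mathbb P_H$. It sets $b_H=Gz$ and answers probes in $H$ from $G$. For $p\notin H$, it draws $b_p\sim\N(0,s)$ and the answers by itself, which is possible because \eqref{eq:ref} involves only opened coordinates. The same procedure can be run with any vector $\beta\in\real^h$ in place of $Gz$.

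For $I\subseteq S$ with $|I|=s_0$, let $\chi_I(\beta)$ be the indicator that the agent, run on $(G,\beta)$, has $I$ as the set of its first $s_0$ hits, and that $\norm{z_I}^2\le s/2$. The last condition is automatic under $\nu$. Given $G$, $S$ and the agent's randomness, $\chi_I(\beta)$ depends only on $\beta$ and $z_I$. Let $\mathcal B=\{\beta\in\real^h:\norm{\beta}^2\le512s^2\}$. Since $\nu\le8^s\nu_0$,
\begin{equation}
\label{eq:agent}
\mathbb P_H(\mathcal E_H)\le8^s\,\ex\Bigl[\sum_I\chi_I(Gz)\,\mathbf 1\{Gz\in\mathcal B\}\Bigr].
\end{equation}
Here and below, expectations are taken with $z\sim\nu_0$.

\emph{A fixed input.} If $\beta$ is fixed, the agent's input is independent of $z$. Given its observations, the rest of the support is uniform among the unopened columns. Each opening is thus a hit with conditional probability at most $s/(n-2\delta n)\le2s/n$. The sum $\chi(\beta)=\sum_I\chi_I(\beta)$ is zero or one. Since $s_0\ge s/16$,
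\begin{equation}
\label{eq:blind}
\ex\chi(\beta)\le\binom{\lfloor2\delta n\rfloor}{s_0}\Bigl(\frac{2s}n\Bigr)^{s_0}\le\Bigl(\frac{4e\delta s}{s_0}\Bigr)^{s_0}\le(200\delta)^{s/16}.
\end{equation}
This settles the case $h=0$, so assume that $h\ge1$.

\emph{The density of the true input.} Let $V=S\setminus I$ and $d=|V|=s-s_0$, and let $G_V$ consist of the columns of $G$ in $V$. Note that $d-h-1\ge s/4$. Given $S$ and $z_I$ with $\norm{z_I}^2\le s/2$, the vector $z_V$ is uniform on a sphere of radius $R\ge\sqrt{s/2}$. Its projection onto $h$ orthonormal directions has density at most
\[
\frac{\Gamma(d/2)}{\Gamma((d-h)/2)\,(\pi R^2)^{h/2}}\le\Bigl(\frac{d}{2\pi R^2}\Bigr)^{h/2}\le1,
\]
where $\Gamma(\cdot)$ is the gamma function. Given also $G$, the density of $Gz$ is therefore at most
\[
Z:=\max_{V\subseteq S,\ |V|=d}\det(G_VG_V^\top)^{-1/2}.
\]
Each determinant is distributed as a product of independent chi-squared variables with $d,d-1,\ldots,d-h+1$ degrees of freedom. Hence
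\[
\ex Z^2\le2^s\prod_{i=0}^{h-1}\frac1{d-i-2}\le2^s(4/s)^h.
\]
Comparison with the density of $\N(0,sI)$ gives $\mathrm{vol}(\mathcal B)\le e^{256s}(2\pi s)^{h/2}$.

For each $I$ in \eqref{eq:agent}, integrate over $z_V$ first and use the density bound. By the Cauchy--Schwarz inequality and \eqref{eq:blind},
\[
\mathbb P_H(\mathcal E_H)\le8^s\int_{\mathcal B}\ex[Z\chi(\beta)]\,d\beta
\le8^se^{256s}\,2^{s/2}(8\pi)^{h/2}(200\delta)^{s/32}=e^{O(s)}(200\delta)^{s/32}.\qedhere
\]
\end{proof}

\end{document}
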